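# Limits of Pooling Across Rows and Columns: Planted Blocks in Exchangeable Networks and Broadcast Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable matrix networks process a table of interactions by repeatedly pooling its rows and columns. We prove an unconditional limit on such networks. It allows any pooling functions, entrywise maps and depth, provided that each row and column emits at most $B$ bits in total. Hide a $k\times k$ block $uv^{\mathsf T}$, with random signs $u,v$, in an $N\times N$ matrix of random signs. If $k^2B\le N^{1-\epsilon}$, the network can neither detect the block nor predict its masked entries. The exponent is sharp: polylogarithmic $B$ suffices for detection once $k\ge6\sqrt N$.

The bound holds for every blackboard protocol whose players see rows and columns. For $10\log_2N\le k\le N^{1/2-\epsilon}$, the communication cost of detection is $N^{2\pm o(1)}/k^2$. For an arbitrary fixed pattern, we prove that detection fails under the stronger condition $k^4B\le N^{1-\epsilon}$. In particular, detecting a clique of size $N^{1/4-\epsilon}$ planted in an *undirected* random graph takes polynomially many rounds in the broadcast congested clique. Chen and Grossman proved this for directed graphs.

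## 1 Introduction

Consider a table of ratings by $N$ users of $N$ movies. Most ratings are noise, but $k$ of the users and $k$ of the movies follow a single taste factor: within this niche, user $n$ gives movie $m$ the rating $u_nv_m\in\{\pm1\}$. Exhaustive search detects the niche once $k$ exceeds a multiple of $\log N$. The top singular value detects it once $k$ exceeds a multiple of $\sqrt N$. Can a deep model learn to do much better than the singular value?

Hartford, Graham, Leyton-Brown and Ravanbakhsh (2018) identified the natural model for such data. They showed that a fully connected layer which commutes with row and column permutations can only combine each entry with its row mean, its column mean and the overall mean. They also observed that other commutative pooling operations may replace the means. This describes one layer, but it does not say what a deep stack can infer, or whether better pooling would let it infer more.

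We show that no choice of pooling, activation or weights detects a niche of size $N^{1/2-\epsilon}$, unless the number of bits pooled from each row and column grows polynomially with $N$. No complexity assumption is needed.

The difficulty is that pooling runs along both axes. If only rows are pooled, the rows of a noise matrix remain independent after conditioning on all the summaries, and they can be analysed one at a time (Chen and Grossman, 2019). When columns are pooled too, every entry is seen twice and this independence is lost. The summaries may even satisfy exact identities; for example, the row parities and the column parities have the same sum. A proof must exclude identities that hold on almost all noise matrices and fail on planted ones.

Our method represents the effect of each planted pattern by a vector in a Hilbert space. We show that the distance moved when part of a pattern changes depends little on the rest of the pattern. This reduces a large block to many small ones.

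Section 2 defines the networks and states the lower bound. Section 3 gives matching algorithms and reviews earlier work. Section 4 extends the bound to broadcast protocols and sets out the steps of the argument. The proofs are in the appendix.

## 2 Networks with Arbitrary Pooling

Under the *null model*, $X\in\{\pm1\}^{N\times N}$ has independent uniform entries. Choose $k$ distinct rows $I$ and $k$ distinct columns $J$ uniformly and independently.

- In the *block model*, we overwrite $X_{nm}$ by $u_nv_m$ on $I\times J$, where the $u_n$ and $v_m$ are independent uniform signs.
- In a *pattern model*, we overwrite $I\times J$ by a fixed $k\times k$ sign matrix, with its rows and columns in random order.

We write $\theta$ for the hidden locations and signs.

**Definition 2.1 (pooling network).** Each entry has a state $H_{nm}$, initially $X_{nm}$. A layer computes a summary $r_n$ as any function of the states in row $n$, and a summary $c_m$ as any function of the states in column $m$. It then replaces $H_{nm}$ by any function of $H_{nm}$ and all the summaries. These functions may depend on the layer, on the indices, and on side information independent of $(X,\theta)$.

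The network has *bandwidth* $B\ge1$ if the summaries of each row and of each column occupy at most $B$ bits over all layers. Its *transcript* $\Pi$ consists of the summaries and the side information.

A stack of $L$ exchangeable matrix layers with $K$ channels and $b$-bit fixed-point states has $B=O(LK(b+\log N))$. Its overall mean is a function of its row sums. Maxima, quantiles and learned set functions are allowed as well. Side information covers identifiers, random features, and weights trained on other matrices. Some limit on precision is necessary, since one real number can encode a row.

A test for the planted structure is a function of $\Pi$. We bound the *advantage*

$$\operatorname{adv}(\Pi)=\mathbb E_\theta\,\mathrm{TV}\big(\text{law of }\Pi\text{ given }\theta,\ \text{null law of }\Pi\big),$$

which limits even a test that is told $\theta$ afterwards. Put $\lambda_N=\exp(c\sqrt{\log N})=N^{o(1)}$, where $c$ is a sufficiently large absolute constant.

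**Theorem 2.1.** *Every pooling network of bandwidth $B$ satisfies*

$$\operatorname{adv}(\Pi)\le\lambda_N\,k\sqrt{B/N}$$

*in the block model, and $\operatorname{adv}(\Pi)\le\lambda_N\,k^2\sqrt{B/N}$ in every pattern model.*

**Jointly exchangeable matrices.** The second bound also holds in the *clique model*. Here the input is the adjacency matrix of $G(N,1/2)$, and the alternative adds a clique on $k$ uniformly chosen vertices.

### 2.1 Missing Entries

Let the side information include a mask, and give masked entries the initial state $0$. Theorem 2.1 still applies, and it limits matrix completion.

**Corollary 2.2.** *In the block model, suppose that a network of bandwidth $B$ outputs $\hat X_{nm}\in[-1,1]$ at each masked entry. Then*

$$\mathbb E\Big[\frac1{k^2}\sum_{(n,m)\in I\times J\text{ masked}}\hat X_{nm}X_{nm}\Big]\le2\lambda_N\,k\sqrt{B/N}.$$

## 3 The Detection Threshold

### 3.1 Matching Algorithms

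Two standard methods show that our bounds for the fully observed block model have the right exponents. The first is power iteration. The second is subsampling, as in Rácz and Schiffer (2020), and it uses the protocols defined in Section 4.

**Proposition 3.1.** *The block model can be distinguished from the null model with error $o(1)$:*

1. *by a sum-pooling network with random column features and $B=O(\log^3N)$, if $k\ge6\sqrt N$;*
2. *by a protocol that writes $O(N^2\log^2N/k^2)$ bits, if $k\ge10\log_2N$.*

### 3.2 Related Literature

The closest result is due to Chen and Grossman (2019). They show that $N^{o(1)}$ broadcast rounds cannot detect a clique of size $N^{1/4-\epsilon}$ planted in a directed graph. Their players have independent inputs once the clique is fixed, and their argument leaves the undirected case open.

Rashtchian, Woodruff, Ye and Zhu (2021) study players who hold disjoint sets of edges. They obtain an $\tilde\Omega(N^2/k^4)$ bound on linear sketches for planted cliques and bicliques. On binary inputs this constrains sum pooling up to $k\approx N^{1/4}$, but it does not cover general functions of a row or column. Garg, Hastings, Pabbaraju and Sharan (2026) prove memory bounds for planted bicliques when rows arrive in a stream.

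Loukas (2020) derives worst-case depth and width bounds for graph networks from distributed computing. Average-case bounds near $\sqrt N$ are known in other models, including statistical queries (Feldman et al., 2017) and sum-of-squares proofs (Barak et al., 2019). To our knowledge, no published bound for these planted problems covers many rounds of arbitrary summaries along both axes.

Our proof borrows several ideas. Combining Hellinger distance with the product structure of transcripts follows Bar-Yossef et al. (2004). Obtaining approximate independence by conditioning on a random amount of data follows Montanari (2008) and Raghavendra and Tan (2012). We also use Shearer's inequality (Chung et al., 1986) and Enflo's inequality (1969).

## 4 Extension to Broadcast Protocols

In a *protocol*, player $n$ sees row $n$ and column $n$. The players write on a common blackboard, in any order determined by its contents, with unlimited computation and randomness. The transcript $\Pi$ is the final blackboard together with the random coins.

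**Theorem 4.1.** *Let $C\ge N$. Every protocol that writes at most $C$ bits satisfies*

$$\operatorname{adv}(\Pi)\le\lambda_N\,k\sqrt C/N$$

*in the block model, and $\operatorname{adv}(\Pi)\le\lambda_N\,k^2\sqrt C/N$ in every pattern model and in the clique model.*

In the broadcast congested clique, each vertex writes $O(\log N)$ bits per round. The theorem therefore gives the following.

**Corollary 4.2.** *For fixed $\epsilon>0$ and $k\le N^{1/4-\epsilon}$, detecting an undirected planted $k$-clique with constant advantage requires $N^{1-o(1)}/k^4$ broadcast rounds.*

We now describe the argument, using the notation of Appendix A. Fix the coins and the diagonal of $X$. By adjusting $\lambda_N$, we may assume that $N$ is large and $C\ge N\log N$.

Regard $X$ as a labelling of the complete graph on $[N]$, where the edge $\{n,m\}$ carries the two bits $X_{nm},X_{mn}$. Each player sees the edges at its vertex. Write $K(A)$ for the set of edges inside $A$.

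**Frames.** A *frame* consists of an ordered tuple $S$ of $h\le N/10$ distinct vertices and two sets $U,V$, all disjoint. With $n_0=\lfloor N/10\rfloor$, the sizes $|U|$ and $|V|$ are independent, and each is $n_0$ plus two independent uniform elements of $\{0,\dots,n_0\}$. Given the sizes, the frame is uniform. Define:

- $Y$, the values on $K(S)$, and for $\ell\in S$ its *star* $Y_\ell$, the part incident to $\ell$;
- $P_\ell$ and $Q_\ell$, the values on the edges from $\ell$ to $U$ and to $V$, with $P=(P_\ell)_\ell$ and $Q=(Q_\ell)_\ell$;
- $Z$, the transcript together with all values outside $K(S\cup U)\cup K(S\cup V)$.

For a fixed frame, $\pi$ denotes the null law of these variables. Set $\eta=hC/N^2$.

**Proposition 4.3.** *Under the null law, on average over the frame:*

1. *$I\big(Y_F;\,Z,P,Y_{K(S)\setminus F},(Q_m)_{m\text{ not incident to }F}\big)\lesssim|F|C/N^2$ for each $F\subseteq K(S)$ specified by positions in $S$;*
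2. *$I(Q_\ell;\,Z,Y,P,Q_{-\ell})\lesssim C/N$;*
3. *$I(Q_\ell;\,Y,P,Q_{-\ell}\mid Z,Y_\ell,P_\ell)\lesssim\eta$.*

*The same bounds hold with $P$ and $Q$ exchanged.*

**The defect of a pattern.** A *pattern* $y$ is a value of $Y$, indexed by positions in $S$. Let $\pi_y$ be the law of $(Z,P,Q)$ given $Y=y$.

A transcript occurs exactly when every player's view is consistent with the messages attributed to that player. Given $(Z,P,Q)$, the conditions on players in $U$ and in $V$ involve the disjoint edge sets $K(U)$ and $K(V)$. Hence

$$\pi_y(z,p,q)=\omega(z,p,q)\prod_{\ell\in S}\chi_\ell(z,y_\ell,p_\ell,q_\ell),\qquad\omega(z,p,q)=W(z,p)\,\bar W(z,q).\tag{1}$$

Here $\chi_\ell\in\{0,1\}$ indicates consistency for player $\ell$. The weight $\omega$ is the probability that $X$ has the specified values and that all players outside $S$ are consistent.

Define kernels that involve one star at a time:

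$$\kappa_y(q\mid p)=\prod_\ell\pi(q_\ell\mid z,y_\ell,p_\ell),\qquad\bar\kappa_y(p\mid q)=\prod_\ell\pi(p_\ell\mid z,y_\ell,q_\ell).$$

They give two candidate approximations to $\pi_y$,

$$\mu_y=\pi(z,p)\,\kappa_y(q\mid p),\qquad\bar\mu_y=\pi(z,q)\,\bar\kappa_y(p\mid q).$$

Under both, the transcript has exactly its null law. The *defect* of $y$ is

$$\rho(y)=d^2(\mu_y,\bar\mu_y)+\mathbb E_{\mu_y}[\![\log(\omega/\mu_y)]\!].$$

Random patterns are always independent of the frame. A random string $s$ is *flat* if, for all $\Phi\ge0$,

$$\mathbb E\,\Phi(s)\lesssim\mathbb E\,\Phi(\text{uniform string})+N^{-4}\max\Phi .$$

**Proposition 4.4.** *Let $y$ be a random pattern.*

1. *If $y$ is uniform, then $\mathbb E\rho(y)\lesssim h\eta$.*
2. *If every star of $y$ is flat, then $\mathbb E\,\mathrm{TV}(\pi_y,\mu_y)\lesssim\sqrt{\mathbb E\rho(y)}+h\eta$.*
3. *Suppose that $y$ consists of a pattern $y^1$ with flat stars on a subtuple $S_1$, and independent uniform values elsewhere. Then $\mathbb E\rho(y)\lesssim\mathbb E\rho_1(y^1)+h\eta$, where $\rho_1$ is the defect for the frame $(S_1,U,V)$.*

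**Changing the context.** Fix a set $F\subseteq K(S)$ of *active* edges. A random pair of patterns $(y,y')$ is *$F$-admissible* if $y=y'$ outside $F$ and, at every vertex $\ell$:

- the active parts of $y_\ell$ and $y'_\ell$ are each flat;
- conditionally on both active parts, the common inactive part is flat.

These conditions concern single stars. The pattern as a whole may be far from uniform. The next proposition is the main step: the inactive values hardly affect the cost of changing the active ones.

**Proposition 4.5.** *For each frame there are unit vectors $\psi_*$ and $\psi(y)$ in a Hilbert space such that $\|\psi(y)-\psi_*\|^2\asymp\rho(y)$, and the following holds. If $(y,y')$ and $(\tilde y,\tilde y')$ are $F$-admissible, with $y=\tilde y$ and $y'=\tilde y'$ on $F$, then*

$$\mathbb E\|\psi(y)-\psi(y')\|^2\lesssim\mathbb E\|\psi(\tilde y)-\psi(\tilde y')\|^2+h\eta .$$

To prove Theorem 4.1, we cut a pattern into smaller pieces and use Proposition 4.5 to treat each piece against a uniform background. For a fixed pattern, the distances add. In the block model, the random signs let us add their squares instead. This accounts for the two exponents.

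## Conclusion

With polylogarithmic bandwidth, pooling networks detect a random rank-one block of size $6\sqrt N$ and fail at size $N^{1/2-\epsilon}$, whatever their pooling functions. For fixed patterns, including cliques, our bound stops at $N^{1/4}$, and we do not settle the range up to $\sqrt N$. The results do not cover full attention between the entries of a row, which sends a different message to each entry. That operation resembles unicast communication, where strong lower bounds imply new circuit lower bounds (Drucker, Kuhn and Oshman, 2014).

## References

- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
- L. Chen, O. Grossman. Broadcast congested clique: planted cliques and pseudorandom generators. arXiv:1905.07780, 2019.
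- F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *JCTA*, 1986.
- A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. *PODC*, 2014.
- P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- S. Geman. A limit theorem for the norm of random matrices. *Ann. Probab.*, 1980.
- J. Hartford, D. Graham, K. Leyton-Brown, S. Ravanbakhsh. Deep models of interactions across sets. *ICML*, 2018.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
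- M. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. *ALEA*, 2020.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- C. Rashtchian, D. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.

## A Notation

The symbols $\lesssim$ and $\asymp$ hide absolute constants. Conditional laws given null events are taken to be uniform. We write:

- $d^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for the squared Hellinger distance;
- $[\![x]\!]=\min(1,x^2)$, with value $1$ if $x$ is infinite or undefined;
- $\nu G$ for the joint law of a sample from $\nu$ and the output of a kernel $G$ applied to it.

The distance $d$ is a metric, does not increase under a common kernel, and satisfies $d^2\le\mathrm{KL}$. We also use these elementary facts.

**(H1)** If $0\le\Phi\le1$, then $\mathbb E_\mu\Phi\le2\mathbb E_\nu\Phi+2d^2(\mu,\nu)$.

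**(H2)** For product kernels, $d^2(\nu\prod_\ell G_\ell,\ \nu\prod_\ell G'_\ell)\le\sum_\ell d^2(\nu G_\ell,\nu G'_\ell)$.

**(H3)** $d(\nu G,\nu G')\le2d(\nu G,\nu'G')$.

**(H4)** Both $\mathbb E_\mu[\![\log(\nu/\mu)]\!]$ and $\sum(\mu-2\nu)_+$ are $\lesssim d^2(\mu,\nu)$.

**(H5)** Let $\operatorname{sinc}x=\sin(x)/x$. If $\phi$ is finite wherever $\mu\nu>0$, then

$$1-\sum\sqrt{\mu\nu}\,\operatorname{sinc}\phi\ \asymp\ d^2(\mu,\nu)+\mathbb E_\mu[\![\phi]\!].$$

Facts (H1) and (H4) follow from pointwise inequalities. Fact (H2) holds because Hellinger affinities multiply, and (H3) follows from the triangle inequality. In (H5), the left side equals $d^2/2+\sum\sqrt{\mu\nu}(1-\operatorname{sinc}\phi)$. Now use $1-\operatorname{sinc}\phi\asymp[\![\phi]\!]$, the identity $2\sqrt{\mu\nu}=\mu+\nu-(\sqrt\mu-\sqrt\nu)^2$, and (H1).

**Shearer's inequality.** Let $x$ have independent coordinates. Let $M$ be a random set, independent of $(x,T)$, that contains each coordinate with probability at most $\delta$. Then $\mathbb E_MI(x_M;T)\le\delta I(x;T)$.

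**Enflo's inequality.** Let $f$ map $\{\pm1\}^g$ to a Hilbert space, and let $\sigma^a$ be $\sigma$ with coordinate $a$ reversed. Then

$$\mathbb E_\sigma\|f(\sigma)-f(-\sigma)\|^2\le\sum_a\mathbb E_\sigma\|f(\sigma)-f(\sigma^a)\|^2.$$

## B Proofs

### B.1 Proof of Proposition 4.3

For an edge set $E$, let $D(E)\in[0,C]$ be the entropy of $\Pi$ given the values outside $E$. For disjoint edge sets $T,E$, put

$$\Delta(T\mid E)=D(T\cup E)-D(E)=I\big(X_T;\,\Pi,X_{(T\cup E)^c}\big).$$

This is nonnegative and nonincreasing in $E$. Thus $D$ is monotone and submodular. Let $f(s)$ be the average of $D(K(A))$ over sets $A$ of size $s$. It is nondecreasing and lies in $[0,C]$.

**Part 1.** Since the edges are independent, every vertex set $A$ satisfies

$$\sum_{e\in K(A)}\Delta\big(e\mid K(A)\setminus e\big)\le D(K(A))\le C .$$

For an edge $e$ of $S$, take $A=V\cup e$. Given $A$, the edge $e$ is uniform in $K(A)$. So $\mathbb E\Delta(e\mid K(V\cup e)\setminus e)\lesssim C/N^2$. By submodularity,

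$$\mathbb E\Delta(F\mid E)\lesssim|F|C/N^2\quad\text{if }E\supseteq K(V\cup e)\setminus e\text{ for all }e\in F.\tag{2}$$

Part 1 is the case where $E$ consists of $K(U)$, $K(V)$, and the edges joining $V$ to the endpoints of $F$.

**Part 2.** Identify $Y_\ell$ and $Q_\ell$ with their edge sets. Write $\alpha=|U|$ and $\beta=|V|$. Their common mass function $w$ satisfies $w(\beta)\lesssim1/N$ and $|w(\beta)-w(\beta-1)|\lesssim1/N^2$.

Put $E_0=K(U)\cup K(V)$. The information in part 2 is $\Delta(Q_\ell\mid E_0)\le\Delta(Q_\ell\mid K(V))$. Its average is at most $\sum_\beta w(\beta)(f(\beta+1)-f(\beta))\lesssim C/N$.

**Part 3.** Put $S'=S\setminus\ell$ and $E_1=K(U\cup S')\cup K(V\cup S')$. The information in part 3 equals

$$\Delta(Q_\ell\mid E_0)-\Delta(Q_\ell\mid E_1)=\Delta(Q_\ell\mid E_0)-\Delta(Q_\ell\cup Y_\ell\mid E_1)+\Delta(Y_\ell\mid E_1\cup Q_\ell).$$

The last term has average $\lesssim\eta$ by (2).

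Let $r(\alpha,\beta)$ be the average of $D(E_1)-D(E_0)$ at fixed sizes. Replacing $V$ by $V\cup\ell$ turns $E_0$ into $E_0\cup Q_\ell$, and $E_1$ into $E_1\cup Q_\ell\cup Y_\ell$. The first two terms on the right therefore average to $r(\alpha,\beta)-r(\alpha,\beta+1)$. Submodularity gives

$$0\le r(\alpha,\beta)\le f(\alpha+h)-f(\alpha)+f(\beta+h)-f(\beta).$$

By telescoping, the sum of $r(\alpha,\beta)$ over $\alpha,\beta\le3n_0+1$ is $\lesssim NhC$. Summation by parts now yields

$$\mathbb E[r(\alpha,\beta)-r(\alpha,\beta+1)]=\sum_{\alpha,\beta}w(\alpha)\big(w(\beta)-w(\beta-1)\big)r(\alpha,\beta)\lesssim\frac{NhC}{N^3}=\eta .$$

The law of the frame is symmetric in $U$ and $V$, which gives the exchanged statements. ∎

### B.2 Proof of Proposition 4.4

**Part 1.** For uniform $y$, the chain rule and Proposition 4.3 give, on average over the frame,

$$\mathbb E_y\mathrm{KL}(\pi_y\|\mu_y)=I(Y;Z,P)+\sum_\ell I(Q_\ell;Y,P,Q_{<\ell}\mid Z,Y_\ell,P_\ell)\lesssim h\eta.\tag{3}$$

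The same holds for $\bar\mu_y$, so $\mathbb Ed^2(\mu_y,\bar\mu_y)\lesssim h\eta$. By (1), $\pi_y$ equals either $0$ or $\omega$ at each point. Hence $[\![\log(\omega/\mu_y)]\!]\le[\![\log(\pi_y/\mu_y)]\!]$, and (H4) bounds the other term of $\rho$.

**Part 2.** Under $\mu_y$, we have $\chi_\ell=1$ unless $\pi(z,p_\ell\mid y_\ell)=0$. That exception has probability at most $d^2(\pi(z,p_\ell),\pi(z,p_\ell\mid y_\ell))$. Its mean is $\lesssim\eta$ by Proposition 4.3(1) and flatness. Outside these $h$ exceptions, $\pi_y=\omega$. The claim follows from

$$\mathrm{TV}(\pi_y,\mu_y)=\mathbb E_{\mu_y}(1-\pi_y/\mu_y)_+\qquad\text{and}\qquad(1-x)_+\le[\![\log x]\!]^{1/2}.$$

**Part 3.** Let $S_2=S\setminus S_1$, and let $y^2$ be the uniform part of $y$. In the smaller frame, the role of $Z$ is played by $Z_1=(Z,Y^2,P_{S_2},Q_{S_2})$. We compare two laws of $(y^2,z,p,q)$:

$$\mu^1=\pi(z_1,p_{S_1})\prod_{\ell\in S_1}\pi(q_\ell\mid z_1,y^1_\ell,p_\ell),\qquad\mu'=\pi(y^2)\,\mu_y .$$

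First replace each kernel in $\mu^1$ by $\pi(q_\ell\mid z,y_\ell,p_\ell)$. By (H2), it suffices to compare the two kernels for one $\ell$, started from $\pi(z_1,p_\ell)$. Changing this starting law to $\pi(z_1,p_\ell\mid y^1_\ell)$ costs $\lesssim\eta$ in mean $d^2$, by Proposition 4.3(1) and flatness. From the new starting law, the kernels differ in mean $d^2$ by

$$\lesssim\mathbb E\,I(Q_\ell;Z_1\mid Z,Y_\ell,P_\ell)+N^{-4}\lesssim\eta .$$

Next replace $\pi(z_1,p_{S_1})$ by $\pi(y^2)\pi(z,p)\prod_{\ell\in S_2}\pi(q_\ell\mid z,y_\ell,p_\ell)$. This costs $\lesssim h\eta$, by taking marginals in (3). The result is $\mu'$, so $\mathbb Ed^2(\mu^1,\mu')\lesssim h\eta$. The barred laws are compared in the same way, which handles the first term of $\rho$.

For the second term, note that the players in $S_2$ are consistent on the support of $\mu^1$. There the weight in (1) for the smaller frame equals $\omega'=\pi(y^2)\omega$. By (H1) and (H4),

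$$\mathbb E_{\mu'}[\![\log(\omega'/\mu')]\!]\lesssim\mathbb E_{\mu^1}[\![\log(\omega'/\mu^1)]\!]+d^2(\mu^1,\mu').$$

This completes the proof. ∎

### B.3 Proof of Proposition 4.5

**Step 1: the vectors.** Consider complex functions of $(t,z,p)$, with $t\in[0,1]$ and the real inner product $\operatorname{Re}\int_0^1\sum_{z,p}f\bar g\,dt$. Omitting terms whose square-root factor vanishes, define

$$\psi_*=\sqrt{\pi(z,p)}\left(\frac{\pi(z,p)}{W(z,p)}\right)^{it},\qquad\psi^\circ(y)=\sum_q\sqrt{\pi(z,q)\,\bar\kappa_y(p\mid q)\,\kappa_y(q\mid p)}\left(\frac{\bar W(z,q)}{\kappa_y(q\mid p)}\right)^{it}.$$

Then $\|\psi_*\|=1$, and Cauchy–Schwarz in $q$ gives $\|\psi^\circ(y)\|\le1$. Extend each $\psi^\circ(y)$ to a unit vector $\psi(y)$, using a new orthogonal direction for each $y$. Since $\omega=W\bar W$,

$$\langle\psi(y),\psi_*\rangle=\sum\sqrt{\mu_y\bar\mu_y}\,\operatorname{sinc}\log(\omega/\mu_y).$$

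By (H5), $\|\psi(y)-\psi_*\|^2\asymp\rho(y)$.

For a pair $(y,y')$, define two laws of $(z,q,p,q')$ and a phase:

$$\Gamma=\pi(z,q)\,\bar\kappa_y(p\mid q)\,\kappa_{y'}(q'\mid p),\qquad\Gamma'=\pi(z,q')\,\bar\kappa_{y'}(p\mid q')\,\kappa_y(q\mid p),$$

$$\phi=\log\frac{\bar W(z,q)}{\bar W(z,q')}+\sum_\ell a_\ell,\qquad a_\ell=\log\frac{\pi(q'_\ell\mid z,y'_\ell,p_\ell)}{\pi(q_\ell\mid z,y_\ell,p_\ell)} .$$

If $y\ne y'$, then $\langle\psi(y),\psi(y')\rangle=\sum\sqrt{\Gamma\Gamma'}\operatorname{sinc}\phi$. Therefore

$$\|\psi(y)-\psi(y')\|^2\asymp d^2(\Gamma,\Gamma')+\mathbb E_\Gamma[\![\phi]\!].\tag{4}$$

We have $y=y'$ exactly when $\tilde y=\tilde y'$, and then both distances vanish. So it suffices to bound the right side of (4) by a constant times its counterpart for $(\tilde y,\tilde y')$, plus a nonnegative error of mean $\lesssim h\eta$.

**Step 2: one star.** In Steps 2 and 3, fix $\ell$ and drop it from $y_\ell,y'_\ell,p_\ell,q_\ell,a_\ell$. Write $\nu\approx\nu'$ when $\mathbb Ed^2(\nu,\nu')\lesssim\eta$.

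Let $M\subseteq S\setminus\ell$ consist of the vertices joined to $\ell$ by inactive edges, and let $\xi$ denote a value of $(Q_m)_{m\in M}$. Put

$$\kappa^y(q)=\pi(q\mid z,y,p),\qquad\kappa^y_+(q)=\pi(q\mid z,\xi,y,p).$$

Both stars are flat. Proposition 4.3 gives the following, with (5) and (7) also holding for $y'$:

$$\pi(z,p\mid y)\approx\pi(z,p),\qquad\pi(z,q\mid y)\approx\pi(z,q),\tag{5}$$

$$\pi(z,\xi,p\mid y)\approx\pi(z,\xi,p\mid y'),\tag{6}$$

$$\pi(z,\xi,p\mid y)\,\kappa_+^y\approx\pi(z,\xi,p\mid y)\,\kappa^y.\tag{7}$$

Here (5) uses part 1, and (7) uses part 3. For (6), apply part 1 to the active edges at $\ell$. Both sides are then close to the law conditioned only on their common inactive part.

Define three kernels from $(z,q)$ to $(p,\xi,q')$. Each first draws $p$ from $\pi(p\mid z,y,q)$.

- $G_1$ draws $\xi\sim\pi(\cdot\mid z,y,p,q)$ and then $q'\sim\kappa^{y'}$.
- $G_2$ draws $\xi\sim\pi(\cdot\mid z,y,p)$ and then $q'\sim\kappa_+^{y'}$.
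- $G_3$ draws $\xi$ as $G_1$ does. It *succeeds* with probability $\min\{1,\,2\pi(z,\xi,p\mid y')/\pi(z,\xi,p\mid y)\}$, and then draws $q'\sim\kappa_+^{y'}$. Otherwise, or if the ratio is undefined, it sets $q'$ to a failure symbol.

Started from $\pi(z,q\mid y)$, the first two kernels produce

$$\pi(z,\xi,p\mid y)\,\kappa_+^y(q)\,\kappa^{y'}(q')\qquad\text{and}\qquad\pi(z,\xi,p\mid y)\,\kappa^y(q)\,\kappa_+^{y'}(q').$$

The third produces $\pi(z,\xi,p\mid y)\kappa^y_+(q)\kappa_+^{y'}(q')$, apart from failures. These have mean probability $\lesssim\eta$, by (6) and (H4). So (5)–(7) give

$$\pi(z,q)G_1\approx\pi(z,q)G_2\approx\pi(z,q)G_3.\tag{8}$$

Put $a_+=\log\big(\kappa_+^{y'}(q')/\kappa_+^y(q)\big)$. Whenever $\pi(z,q\mid y)>0$, Bayes' rule gives, on the support of $G_1$,

$$G_2/G_1=e^{a_+-a}.\tag{9}$$

Let $\hat a$ be $a_+$ rounded to a multiple of $N^{-2}$, with a separate symbol when $a_+$ is infinite or undefined. Every nonzero conditional probability is at least $2^{-N^2}$, so $\hat a$ takes $O(N^4)$ values.

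**Step 3: the output forgets the context.** Let $\delta$ be the pair of active parts of $y$ and $y'$, and let $s$ be their inactive part. We claim that

$$\text{the law of }(z,q,q',\hat a)\text{ under }\pi(z,q)G_3\ \approx\ \text{a law depending only on }\delta\text{ and the frame}.\tag{10}$$

Since $s$ is flat given $\delta$, we may take $s$ uniform and independent of $\delta$. By (5), we may start from $\pi(z,q\mid y)$. In this experiment, $x=(p,s)$ is a uniform string on the edges from $\ell$ to $U\cup M$. Put $T=(z,\xi,q,q',\hat a)$.

Given $\delta$, $V$ and the tuple $S\setminus M$, the joint law of $(x,T)$ depends on $U$ and $M$ only through their union. Indeed, $(z,\xi)$ consists of $\Pi$ and the values outside

$$K(U\cup S)\cup K\big(V\cup(S\setminus M)\big).$$

The kernels $\kappa_+$ and the success probability are then determined by $(z,\xi,x,\delta)$, without reference to which coordinates of $x$ belong to $M$. Given the union, $M$ is a uniform subset of its size. Shearer's inequality therefore gives

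$$\mathbb E\,I(s;T\mid\delta)\lesssim\frac hN\,\mathbb E\,I(x;T\mid\delta).\tag{11}$$

We bound the last information by the chain rule, in three parts. The divergences below are at most $N^2$, so the additive error from flatness is negligible.

- The variables $(z,\xi,q)$ contribute at most the mean of $\mathrm{KL}\big(\pi(Z,Q\mid y,p)\,\|\,\pi(Z,Q)\big)$. For uniform $y$, this mean is $I(Y_\ell,P_\ell;Z,Q)$, which averages to $\lesssim C/N$ by Proposition 4.3(1,2). Flatness gives the same bound for our $y$.
- The success indicator and $\hat a$ contribute $\lesssim\log N\le C/N$.
- The variable $q'$ contributes at most $\mathbb E\big[1_{\text{success}}\,\mathrm{KL}(\kappa_+^{y'}\|\text{uniform})\big]$. On success, the measure of $(z,\xi,p)$ is at most $2\pi(z,\xi,p\mid y')$. Since $y'$ is flat, Proposition 4.3(2) bounds this contribution by $\lesssim C/N$.

So (11) is $\lesssim\eta$. This proves (10), with the law given $\delta$ in this experiment on the right side.

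**Step 4: all stars.** Restore the indices. Let

$$\Lambda_j=\pi(z,q)\prod_\ell G_{j,\ell},$$

where each star draws its own auxiliary $\xi$. By (8) and (H2), these three laws are within mean $d^2\lesssim h\eta$ of each other. Also, $\Gamma$ is a marginal of $\Lambda_1$.

Let $\hat\phi$ be $\phi$ with each $a_\ell$ replaced by $\hat a_\ell$. By (5), identity (9) holds for all $\ell$ except with mean $\Lambda_1$-probability $\lesssim h\eta$. Outside that exception,

$$\sum_\ell(a_{+,\ell}-a_\ell)=\log(\Lambda_2/\Lambda_1).$$

The total rounding error is at most $hN^{-2}$. By (H4) and (H1), each of $\mathbb E_\Gamma[\![\phi]\!]$ and $\mathbb E_{\Lambda_3}[\![\hat\phi]\!]$ is thus at most a constant times the other, plus an error of mean $\lesssim h\eta$.

Let $\zeta$ be the law of $(z,q,q',(\hat a_\ell)_\ell)$ under $\Lambda_3$, and use tildes for the objects built from $(\tilde y,\tilde y')$. The two pairs have the same active parts. Hence (10) and (H2) give

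$$\mathbb Ed^2(\zeta,\tilde\zeta)\lesssim h\eta.\tag{12}$$

The phase $\hat\phi$ is the same function of these variables for both pairs. So (H1) bounds $\mathbb E_\Gamma[\![\phi]\!]$ by a constant times $\mathbb E_{\tilde\Gamma}[\![\tilde\phi]\!]$, plus the allowed error.

It remains to treat $d^2(\Gamma,\Gamma')$. Let $\gamma,\gamma'$ be the marginals of $\Gamma,\Gamma'$ on $(z,q,q')$. The closeness of $\Lambda_1$ and $\Lambda_3$, together with (12), gives $\mathbb Ed^2(\gamma,\tilde\gamma)\lesssim h\eta$. Reversing both pairs gives $\mathbb Ed^2(\gamma',\tilde\gamma')\lesssim h\eta$.

Under each of $\Gamma$ and $\Gamma'$, the $p_\ell$ are independent given $(z,q,q')$, and the law of $p_\ell$ depends only on $(z,q_\ell,q'_\ell)$. Let $\Gamma_\ell,\Gamma'_\ell$ be the marginals on $(z,q_\ell,p_\ell,q'_\ell)$. Then (H2) and (H3) give

$$d^2(\Gamma,\Gamma')\lesssim d^2(\gamma,\gamma')+\sum_\ell d^2(\Gamma_\ell,\Gamma'_\ell).$$

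By (5), both $\Gamma_\ell$ and $\Gamma'_\ell$ are

$$\approx\ \pi(z,p_\ell)\,\pi(q_\ell\mid z,y_\ell,p_\ell)\,\pi(q'_\ell\mid z,y'_\ell,p_\ell).$$

So the sum has mean $\lesssim h\eta$. Up to the allowed error,

$$d^2(\Gamma,\Gamma')\lesssim d^2(\tilde\gamma,\tilde\gamma')\le d^2(\tilde\Gamma,\tilde\Gamma').$$

Both terms of (4) are now bounded. ∎

### B.4 Proof of Theorem 4.1

The planted row and column indices overlap with probability at most $k^2/N$. This is absorbed by the claimed bounds whenever they are below $1$. We may therefore assume that the indices are disjoint, and place the planted vertices at positions in $S$.

The tuple $S$ is exchangeable, so the choice of these positions does not affect the mean defect. The transcript has its null law under $\mu_y$. For a planted pattern $y$ with flat stars, convexity and Proposition 4.4(2) therefore give

$$\operatorname{adv}(\Pi)\lesssim\sqrt{\mathbb E\rho(y)}+h\eta .\tag{13}$$

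Let $g=\lceil\exp\sqrt{\log N}\rceil$, and let $R$ be an independent uniform pattern. If a construction below needs $h>N/10$, the claimed bound exceeds $1$ and there is nothing to prove.

**The block model.** Take $h=2k$. Let $b(k)$ be the largest mean defect of a random rank-one block with at most $k$ rows and $k$ columns, written over $R$. Such patterns have uniform stars, because the signs $u_nv_m$ at any one vertex are independent and uniform. A $1\times1$ block is itself uniform, so $b(1)\lesssim C/N^2$. For $k$ divisible by $g$, we show that

$$b(k)\lesssim g^2\big(b(k/g)+k^2C/N^2\big).\tag{14}$$

For $F\subseteq I\times J$, let $R^{\pm F}$ be $R$ with entry $(n,m)$ replaced by $\pm u_nv_m$ for each $(n,m)\in F$. Define

$$\mathcal N(F)=\mathbb E\|\psi(R^{+F})-\psi(R^{-F})\|^2 .$$

This pair is $F$-admissible.

Let $y$ be the pattern for a block $I'\times J'\subseteq I\times J$, and let $y^F$ be $y$ with the entries in $F\subseteq I'\times J'$ reversed. For fixed $F$, the pair $(y,y^F)$ is $F$-admissible and agrees on $F$ with $(R^{+F},R^{-F})$. If $F$ is a uniformly random subset of $I'\times J'$, then $y^F$ is a uniform pattern. Propositions 4.4(1) and 4.5 give, for this random $F$,

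$$\mathbb E\rho(y)\lesssim\mathbb E\mathcal N(F)+h\eta,\qquad\mathbb E\mathcal N(F)\lesssim\mathbb E\rho(y)+h\eta.\tag{15}$$

Split $I$ and $J$ into groups $I_1,\dots,I_g$ and $J_1,\dots,J_g$, each of size at most $k/g$. Fix $F$, and put $F_a=F\cap(I_a\times J)$. For $\sigma\in\{\pm1\}^g$, let $y^\sigma$ equal $\sigma_au_nv_m$ on each $F_a$, and $R$ elsewhere.

The pair $(y^\sigma,y^{-\sigma})$ has the law of $(R^{+F},R^{-F})$. The pair $(y^\sigma,y^{\sigma^a})$ is $F_a$-admissible, again because the signs at each vertex are independent. Up to order, it agrees on $F_a$ with $(R^{+F_a},R^{-F_a})$. Enflo's inequality and Proposition 4.5 give

$$\mathcal N(F)\lesssim\sum_a\mathcal N(F_a)+gh\eta .$$

Repeating the argument with the column groups gives

$$\mathcal N(F)\lesssim\sum_{a,a'}\mathcal N\big(F\cap(I_a\times J_{a'})\big)+g^2h\eta .$$

Average over a uniform $F\subseteq I\times J$. Apply the first inequality of (15) to the whole block. Apply the second inequality, followed by Proposition 4.4(3), to each small block. This proves (14).

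Iterating gives $b(g^j)\le c_0^{j+1}g^{2j+2}C/N^2$ for an absolute constant $c_0$. Round $k$ up to a power $g^j$, so that $j\le1+\sqrt{\log N}$. The mean defect is then at most $e^{O(\sqrt{\log N})}k^2C/N^2$, and (13) gives the first bound.

**Fixed patterns.** A *template* on $k$ vertices prescribes any of the bits on the edges among them. A pattern model is a template on $2k$ vertices. For the clique model, read the graph from the entries $X_{nm}$ with $n<m$, and prescribe both bits of every clique edge.

To obtain flat stars, divide $S$ into $k$ cells of size $m=\lceil128k\log N\rceil$, so that $h=km$. Put each template vertex at an independent uniform position in its own cell.

Condition on whether a given vertex is chosen. If it is not, its star is uniform. If it is, the restriction of its star to any collection of cells has density

$$\prod_j(1+s_j)\le e^{\sum_js_j}$$

relative to the uniform law. Here $j$ ranges over the cells that contain a prescribed value, and $s_j$ is the average over cell $j$ of a function of the edge value. That function lies in $[-1,3]$ and has mean zero under the uniform law.

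Given the chosen positions, $\sum_js_j$ has mean at most $3k/m\le1/2$. By Hoeffding's inequality, it exceeds $1$ with probability at most $e^{-m/(32k)}\le N^{-4}$. All these restrictions are therefore flat.

Let $\tau(k)$ be the largest mean defect of a template on $k$ vertices, written over $R$. For $k=2$ the pattern has density at most $4$ relative to the uniform law, so $\tau(2)\lesssim C\log^2N/N^2$.

For $k=2g^j$ with $j\ge1$, split the cells into $2g$ equal groups. Start from $R$ and impose the template on the union of each pair of groups in turn. This takes at most $2g^2$ steps.

At a given step, take $F=K(S_1)$, where $S_1$ is the union of the cells in that pair. The patterns before and after the step are $F$-admissible, because positions in different cells are independent. By Proposition 4.5, we may replace everything outside $F$ by $R$. Both patterns then become templates on $k/g$ vertices.

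We may move those vertices into the cells of a subtuple of the size used for $\tau(k/g)$, since positions do not affect the mean defect. By Proposition 4.4(3), the mean squared length of the step is then $\lesssim\tau(k/g)+h\eta$. The triangle inequality and Proposition 4.4(1) give

$$\tau(k)\lesssim g^4\big(\tau(k/g)+k^4C\log^2N/N^2\big).$$

Iterating and rounding as before bounds the mean defect by $e^{O(\sqrt{\log N})}k^4C/N^2$. Now (13) gives the second bound. ∎

Corollary 4.2 follows by taking $C=O(rN\log N)$ for $r$ rounds.

### B.5 Proofs of Theorem 2.1 and Corollary 2.2

By induction on the layers, $H_{nm}$ is a function of $X_{nm}$, the side information and the earlier summaries. Player $n$ can therefore compute and write $r_n$ and $c_n$. This simulates the network with $C=2NB$, and Theorem 4.1 gives Theorem 2.1.

At a masked entry, $\hat X_{nm}$ is a function of $\Pi$. On the block, $X_{nm}=u_nv_m$. The score in Corollary 2.2 is thus a function of $(\Pi,\theta)$ with values in $[-1,1]$. It has mean zero when $\Pi$ is independent of $\theta$, so its true mean is at most $2\operatorname{adv}(\Pi)$. ∎

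### B.6 Proof of Proposition 3.1

**Part 1.** Draw column features $x$ uniformly from $\{1,\dots,N\}^N$, and put $t=\lceil\log_2N\rceil+1$. Alternating row and column sums compute $(X^{\mathsf T}X)^tx$ exactly. This uses $2t$ layers and $O(\log^2N)$ bits per summary.

Under the null model, $\|X\|\le3\sqrt N$ with probability $1-o(1)$ (Geman, 1980). The output then has norm at most $(9N)^tN^{3/2}$.

Under the block model, $\|X\|\ge k\ge6\sqrt N$. A top right singular vector has a coordinate of magnitude at least $N^{-1/2}$. Its inner product with $x$ therefore has magnitude at least $N^{-1/2}/2$, except with probability at most $1/N$. The output then has norm at least $(36N)^tN^{-1/2}/2$, which exceeds the null bound.

**Part 2.** Write out a fixed square submatrix of side $\lceil10(N/k)\log_2N\rceil$, and put $s=\lceil3\log_2N\rceil$. Under the block model, Chebyshev's inequality shows that it contains $s$ planted rows and $s$ planted columns with probability $1-o(1)$. Under the null model, an $s\times s$ rank-one submatrix exists with probability at most $N^{2s}2^{2s-s^2}=o(1)$. Searching for one distinguishes the two models. ∎
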